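# Conversations with Verifiable Information and a Binary Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed sender with verifiable messages wants a receiver to accept a proposal. There are finitely many states, and the receiver is never indifferent under complete information. We allow disclosure to be interleaved with cheap talk and public lotteries. Rational acceptance probabilities arise in an equilibrium of such a conversation if and only if they are the normalized ranks of orthogonal projections that satisfy matrix versions of incentive compatibility and obedience. All other equilibrium outcomes are limits of these. We determine when a bounded conversation attains the commitment payoff. We also compute the value of conversation for a prosecutor when there are $n$ equally likely innocent states. For $n\ge5$, he attains the commitment payoff on an interval of priors, and on either side of it the supremal probability of wrongful conviction is an infinite staircase.

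## 1. Introduction

Evidence is usually presented in the course of a discussion. A prosecutor outlines his case before calling witnesses. A firm describes its product before a regulator decides which records to inspect. A job candidate lists her strengths, and the interviewer then asks about one of them. In each case unverifiable statements come first, and the speaker does not yet know what will have to be proved.

Titova and Zhang (2025; TZ henceforth) study a sender who makes a single verifiable statement. With two actions and finitely many states, he typically falls short of his commitment payoff, because he cannot be accepted only part of the time in a given state. TZ restore that payoff by letting nature give him a private, verifiable label drawn from a continuum. We ask how much of this stochastic evidence the players can produce themselves, by talking.

Cheap talk alone does not raise the sender's best payoff, and neither does a public lottery before disclosure. Together they can, as Example 1 shows.

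Our first result describes what conversations achieve in the finite two-action model. In the one-shot game, the equilibrium outcomes are those that are deterministic, incentive-compatible (IC), and obedient. Theorem 1 shows that the same three conditions characterize the rational outcomes of conversations, once acceptance probabilities are replaced by *matrices*. A deterministic probability solves $x^2=x$, so its matrix counterpart is an orthogonal projection. The outcomes of bounded conversations are the mixtures of these outcomes, and unbounded conversations add only limit points. It follows that an IC and obedient outcome can be implemented both when it involves no randomization and when it involves enough (Proposition 1).

Our second result concerns commitment. The commitment solution accepts a fraction $t$ of the marginal states, whose conditional prior is $p$. A bounded conversation attains the commitment payoff if and only if $\sum_\theta p_\theta P_\theta=tI$ for some projections $P_\theta$. A possibly unbounded one does so whenever $\max_\theta p_\theta<t(1-t)$ (Theorem 2).

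Finally, we solve the prosecutor's problem when the innocent state has $n$ equally likely verifiable labels (Theorem 3). At the prior of Kamenica and Gentzkow (2011), four labels suffice for the commitment payoff and three do not. Five labels suffice whenever the prior probability of guilt is between $0.22$ and $0.41$. One-shot disclosure with finitely many labels attains that payoff at only finitely many priors below $1/2$.

### Related Literature

The closest work besides TZ is Forges and Koessler (2008). Building on Aumann and Hart (1986, 2003), they characterize the equilibrium payoffs of general long persuasion games through diconvexification and dimartingales, and they show by example that delaying certification can help. Our plans below are their dimartingales in different coordinates. Their description ranges over processes of arbitrary length. We solve it for the two-action model, obtaining a static condition on matrices of known size.

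Lipnowski and Ravid (2020) show that, without evidence, long talk does not benefit a sender with state-independent preferences. Glazer and Rubinstein (2004) and Sher (2014) study cheap talk followed by a random request for evidence, with a focus on the receiver's optimum. Other substitutes for commitment include stochastic evidence (TZ; Koessler and Skreta, 2023) and mediation. In particular, Whitmeyer and Zhang (2026) show that, with state-independent preferences and provable states, a mediator who privately garbles evidence can induce every obedient outcome. In our conversations the receiver sees every message and every draw.

The mathematical tools come from elsewhere. The induction in Lemma 2 is the one that Bennett, Carbery, Christ, and Tao (2008) use for Brascamp–Lieb inequalities. We observe that its two steps are cheap talk and a public lottery. Lemma 3 is a version of the known link between semistability and sums of Hermitian matrices (King, 1994; Klyachko, 1998). The dimension count in Proposition 1 is standard in quiver theory, and Rabanovich and Yusenko (2010) give related conditions for weighted sums of projections. We use two results without proof, one by Schofield (1992) and one by Kruglyak, Rabanovich, and Samoilenko (2002, 2003).

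## 2. Model

A sender (S, he) and a receiver (R, she) play the following game.

1. S learns the state $\theta$, drawn from a full-support prior $\mu_0$ on a finite set $\Theta$.
2. The players hold a conversation, defined below.
3. R accepts or rejects. S obtains $1$ from acceptance and $0$ from rejection. R's gain from accepting is $\delta(\theta)\neq0$.

We assume that the sets of *good* states $G=\{\delta>0\}$ and *bad* states $B=\{\delta<0\}$ are nonempty.

**Definition 1.** A *conversation* is a finitely branching rooted tree with two kinds of nonterminal nodes.

- At a *sender node*, S chooses an edge. Each edge carries a nonempty statement $m\subseteq\Theta$ and is available only if $\theta\in m$. Every statement is carried by some edge. Several edges may carry the same statement, and the choice among them is cheap talk.
- At a *lottery node*, an edge is drawn with positive, state-independent probabilities.

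R observes the whole path and acts at the leaf. S moves at least once before any leaf, and a leaf is reached with probability one whatever he does. The conversation is *bounded* if the tree is finite, in which case its *length* is its depth.

Rounds in which R also speaks fit this format: let S move, and then draw R's message from her equilibrium mixture. Conversely, the players can generate public lotteries by exchanging simultaneous messages (Aumann and Hart, 2003).

In an *equilibrium*, S behaves optimally at every node, in every state consistent with it. R best responds to her belief at every leaf. Her beliefs follow Bayes' rule on the path and are always supported on the states consistent with all statements made.

An *outcome* $\alpha\in[0,1]^\Theta$ lists the probability of acceptance in each state. It is a *conversation outcome* if some equilibrium of some conversation induces it. Following TZ, $\alpha$ is *IC* if it equals $1$ on $G$. Every conversation outcome is IC, because S can reveal a good state. We identify IC outcomes with vectors in $[0,1]^B$. Define the *cost* of a bad state by
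$$c^0_\theta=\frac{\mu_0(\theta)|\delta(\theta)|}{\sum_{\theta'\in G}\mu_0(\theta')\delta(\theta')}.$$
An IC outcome is *obedient* if $\sum_\theta\mu_0(\theta)\delta(\theta)\alpha_\theta\ge0$, that is, if $c^0\cdot\alpha\le1$.

The game of TZ has a single sender node. There, an on-path message that is sometimes accepted must be sent in a good state, so it is always accepted. Hence, by their Theorem 1, the one-shot equilibrium outcomes are exactly the vectors $\alpha\in\{0,1\}^B$ with $c^0\cdot\alpha\le1$.

## 3. Equilibrium Analysis

**Example 1.** A defendant is guilty with probability $1/3$. There are three innocent states, each with probability $2/9$. The judge is willing to convict if guilt has probability at least $1/2$. The prosecutor's commitment payoff is $2/3$. In one shot he can pool guilt with only one innocent state, which yields $5/9$.

Now let him name two innocent states as cheap talk. A coin selects one of them, say $i$. The judge convicts if and only if he then proves that the state lies in $\{\text{guilty},i\}$. In the guilty state he names a uniformly random pair. In innocent state $i$ he names one of the two pairs containing $i$ with equal probability, which is optimal. The judge is willing to convict because $\frac13\cdot\frac13=\frac29\cdot\frac12$. An innocent defendant is convicted half of the time, so the prosecutor obtains $2/3$.

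To see the general pattern, we let outcomes take matrix values. We write $\preceq$ for the positive semidefinite order, and "projection" always means orthogonal projection.

**Definition 2.** A *matrix outcome of size $d$* is a family $(P_\theta)_{\theta\in\Theta}$ of Hermitian $d\times d$ matrices with $0\preceq P_\theta\preceq I$. It *represents* the outcome $\alpha_\theta=\operatorname{tr}P_\theta/d$. It is

- *deterministic* if $P_\theta^2=P_\theta$ for all $\theta$;
- *IC* if $P_\theta=I$ for all $\theta\in G$;
- *obedient* if $\sum_\theta\mu_0(\theta)\delta(\theta)P_\theta\succeq0$.

Given IC, obedience reads $\sum_{\theta\in B}c^0_\theta P_\theta\preceq I$. Let $\mathcal P$ be the set of outcomes represented by a matrix outcome with all three properties.

**Theorem 1.**

*(a) Let $\alpha$ be an outcome whose coordinates are multiples of $1/d$. It is a conversation outcome if and only if it is represented by a deterministic, IC, and obedient matrix outcome of size $d$. In that case, a bounded conversation with at most $d-1$ lotteries on each path suffices.*

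*(b) The set of equilibrium outcomes of bounded conversations is the convex hull of $\mathcal P$.*

*(c) Every conversation outcome lies in the closure of $\mathcal P$.*

Size one gives the one-shot outcomes, and commuting projections give public mixtures of them. Any gain from conversation therefore requires projections that do not commute. Example 1 corresponds to three lines in the plane at angles of $60^\circ$, whose projections sum to $\frac32I$.

We prove the theorem after four lemmas.

### 3.1. From Subspaces to Conversations

A *plan* is a finitely branching rooted tree with positive transition probabilities. Its nodes are marked by pairs $(c,a)\in\mathbb R_+^B\times[0,1]^B$, subject to the following conditions.

- At a *talk node*, the children have the parent's $a$, and their $c$'s average to the parent's.
- At a *lottery node*, the children have the parent's $c$, and their $a$'s average to the parent's.
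- At a leaf, $a\in\{0,1\}^B$ and $c\cdot a\le1$.
- A leaf is reached with probability one however the edges at talk nodes are chosen.

**Lemma 1.** *If a plan has root $(c^0,\alpha)$, then $\alpha$ is a conversation outcome. The conversation has the same lotteries as the plan and is bounded if the plan is finite.*

**Proof.** Make each talk node a sender node whose edges carry the statement $\Theta$. Make each leaf $(c,a)$ a sender node with an edge carrying $W=G\cup\{\theta\in B:a_\theta=1\}$, after which R accepts. At every sender node, add a terminal *exit* edge for each statement $m$. After an exit, R believes that the state is bad and rejects if $m\cap B\ne\varnothing$. Otherwise she accepts.

Consider a talk node marked $c$, with children $c^k$ and probabilities $\lambda_k$. In good states S chooses child $k$ with probability $\lambda_k$. In bad state $\theta$ he chooses it with probability $\lambda_kc^k_\theta/c_\theta$, or $\lambda_k$ if $c_\theta=0$. At a former leaf he states $W$ if he can, and otherwise exits with $\{\theta\}$.

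By induction, a node marked $c$ is reached in bad state $\theta$ with $c_\theta/c^0_\theta$ times the probability with which it is reached in a good state. R's expected gain after $W$ is therefore a positive multiple of $1-c\cdot a\ge0$. The only exits on the path are singletons, so her beliefs satisfy Bayes' rule.

In good states S obtains $1$. In bad state $\theta$, exits pay $0$, and $a_\theta$ is a bounded martingale however he talks. Hence no strategy pays more than the current $a_\theta$, and the prescribed one pays exactly that. ∎

A *configuration* is a family $(E_\theta)_{\theta\in B}$ of subspaces of a $d$-dimensional complex space $E$. It is *$c$-feasible* if
$$\sum_{\theta\in B}c_\theta\dim(E_\theta\cap U)\le\dim U\qquad\text{for every subspace }U\subseteq E.\tag{1}$$

**Lemma 2.** *Suppose that a configuration is $c$-feasible, and let $a_\theta=\dim E_\theta/d$. Then $(c,a)$ is the root of a finite plan with at most $d-1$ lotteries on each path.*

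**Proof.** We use induction on $d$. If $d=1$, then $(c,a)$ is a leaf.

Let $d>1$, and call coordinate $\theta$ *free* if $E_\theta\ne0$. Consider the vectors $c'\ge0$ that satisfy (1) and agree with $c$ outside the free coordinates. There are finitely many distinct inequalities in (1). Taking $U$ to be a line in $E_\theta$ shows that $c'_\theta\le1$ for free $\theta$. So these vectors form a polytope. A talk node splits $c$ among its vertices, and we may therefore assume that $c$ is a vertex.

Suppose that some free coordinate of $c$ is positive. We claim that (1) binds for some $U\ne0,E$. Otherwise, only the sign constraints and the constraint for $U=E$ can determine the vertex. Then exactly one free coordinate is positive, and it satisfies $c_\theta\dim E_\theta=d$. This forces $c_\theta=1$ and $E_\theta=E$, so every $U$ binds, a contradiction.

Fix such a $U$. The configuration $(E_\theta\cap U)$ in $U$ is $c$-feasible. So is the configuration $E'_\theta=(E_\theta+U)/U$ in $E/U$. Indeed, for $U'\supseteq U$,
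$$\dim\big(E_\theta'\cap (U'/U)\big)=\dim(E_\theta\cap U')-\dim(E_\theta\cap U),$$
and we can subtract the equality for $U$ from the inequality for $U'$. If instead all free coordinates of $c$ vanish, both configurations are feasible for any $U\ne0,E$.

Since $\dim E_\theta=\dim(E_\theta\cap U)+\dim E'_\theta$, a lottery with probabilities $\dim U/d$ and $1-\dim U/d$ splits $a$ between the two smaller configurations. Apply the induction hypothesis to each. ∎

**Lemma 3.** *A $c$-feasible configuration in $\mathbb C^d$ with dimensions $(r_\theta)$ exists if and only if there are projections on $\mathbb C^d$ of ranks $(r_\theta)$ with $\sum_\theta c_\theta P_\theta\preceq I$.*

**Proof.** Given the projections, let $E_\theta$ be their ranges and let $P_U$ project onto $U$. Then (1) follows from $\dim(E_\theta\cap U)\le\operatorname{tr}(P_\theta P_U)$.

Conversely, take a feasible configuration and ignore its zero subspaces. Let the columns of $F_\theta$ be an orthonormal basis of $E_\theta$. Fix $\varepsilon\in(0,1)$ and define
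$$f(H)=(1-\varepsilon)\sum_\theta c_\theta\log\det(F_\theta^*HF_\theta)-\log\det H,\qquad 0\prec H\preceq I.$$

We first show that $f$ attains its infimum. Take a minimizing sequence, and write the eigenvalues of its general term as $e^{-\lambda_k}$, with $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$. Pass to a subsequence along which the orthonormal eigenbases converge. Let $U_k$ be the span of the first $k$ limit vectors, and let $J_\theta$ be the set of $k$ at which $\dim(E_\theta\cap U_k)$ increases.

In the limit basis, the minor of $F_\theta$ with rows $J_\theta$ is nonzero, as one sees from an echelon basis of $E_\theta$. By the Cauchy–Binet formula, far along the subsequence, $\det(F_\theta^*HF_\theta)$ is at least a fixed positive multiple of $\exp(-\sum_{k\in J_\theta}\lambda_k)$. Summation by parts and (1) give, for a constant $C$,
$$f(H)\ge-C+\sum_{k=1}^d(\lambda_k-\lambda_{k+1})\Big(k-(1-\varepsilon)\sum_\theta c_\theta\dim(E_\theta\cap U_k)\Big)\ge-C+\varepsilon\lambda_1 .$$
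Thus $\lambda_1$ stays bounded, and a minimizer $H$ exists.

The matrix $P_\theta=H^{1/2}F_\theta(F_\theta^*HF_\theta)^{-1}F_\theta^*H^{1/2}$ is a projection of rank $r_\theta$. For a unit vector $x$, the direction $-H^{1/2}xx^*H^{1/2}$ is admissible at $H$. The derivative of $f$ in that direction is $1-(1-\varepsilon)\sum_\theta c_\theta x^*P_\theta x$, and it must be nonnegative. Hence $(1-\varepsilon)\sum_\theta c_\theta P_\theta\preceq I$. Let $\varepsilon\to0$ and use compactness. ∎

### 3.2. From Conversations to Subspaces

For the converse, we construct a measure of infeasibility that neither talk nor lotteries can reduce. Write $z=(g,c)\in\mathbb R_+\times\mathbb R^B_+$, where $g$ will be the weight of the good states.

**Lemma 4.** *There is a function $\Delta(z,a)\ge0$, defined for $a\in[0,1]^B$, with the following properties.*

*(i) It is subadditive in $z$ and convex in $a$.*

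*(ii) $\Delta(z,a)\le\Delta(z,a')+\sum_\theta c_\theta\max\{a_\theta-a'_\theta,0\}$.*

*(iii) $\Delta(z,\mathbf 0)=0$, and $\Delta(z,\mathbf 1)=0$ whenever $\sum_\theta c_\theta\le g$.*

*(iv) If $da$ is an integer vector, then $\Delta((1,c),a)=0$ if and only if some configuration in $\mathbb C^d$ with dimensions $da$ is $c$-feasible.*

**Proof.** The configurations in $\mathbb C^d$ with dimensions $r$ form a product $X$ of Grassmannians, which is an irreducible variety. For nonnegative integers $e\le d$ and $s_\theta\le r_\theta$, let $X(e,s)$ consist of the configurations for which some $e$-dimensional $U$ has $\dim(E_\theta\cap U)\ge s_\theta$ for all $\theta$. This set is Zariski closed, being the projection of a closed subset of $X\times\mathrm{Gr}(e,d)$. Call $(e,s)$ *unavoidable* if $X(e,s)=X$.

Finitely many proper closed sets cannot cover $X$. So some configuration belongs to $X(e,s)$ only for unavoidable $(e,s)$, and therefore
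$$D(z;d,r):=\min_X\max_U\Big(\sum_\theta c_\theta\dim(E_\theta\cap U)-g\dim U\Big)=\max_{(e,s)\text{ unavoidable}}(c\cdot s-ge).\tag{2}$$
The last expression is nonnegative and subadditive in $z$.

Direct sums of configurations show that
$$D(z;d+d',r+r')\le D(z;d,r)+D(z;d',r').\tag{3}$$
Indeed, for $U\subseteq E\oplus E'$, let $U_1=U\cap E$ and let $U_2$ be the image of $U$ in $E'$. Then $\dim U=\dim U_1+\dim U_2$, while $\dim((E_\theta\oplus E'_\theta)\cap U)\le\dim(E_\theta\cap U_1)+\dim(E'_\theta\cap U_2)$.

We now use Schofield (1992, Theorem 3.3): *every complex representation of an acyclic quiver with dimension vector $\beta+\gamma$ has a subrepresentation with dimension vector $\beta$ if and only if $\operatorname{Ext}^1(Y,Y')=0$ for some representations $Y,Y'$ with dimension vectors $\beta,\gamma$.*

Take the quiver with an arrow from each $\theta\in B$ to one central vertex, with $\beta=(e,s)$ and $\beta+\gamma=(d,r)$. Representations by injective maps are dense, and having such a subrepresentation is a closed condition. So the first property in Schofield's theorem says exactly that $(e,s)$ is unavoidable. The second is inherited by the $k$-fold direct sums of $Y$ and $Y'$. Hence, if $(e,s)$ is unavoidable for $(d,r)$, then $(ke,ks)$ is unavoidable for $(kd,kr)$. With (2) and (3), this gives $D(z;kd,kr)=kD(z;d,r)$.

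For rational $a$, we can therefore define $\Delta(z,a)=D(z;d,da)/d$ using any common denominator $d$. Convexity with rational weights follows from (3). Property (ii) follows by shrinking or enlarging the subspaces of a minimizing configuration. Properties (iii) and (iv) are immediate from the definition. By (ii), $\Delta$ extends continuously to all $a$, and the extension retains these properties. ∎

**Proof of Theorem 1.** Lemmas 3, 2, and 1 give sufficiency in (a), together with the bound on lotteries. An initial lottery then implements any point of the convex hull of $\mathcal P$. It remains to prove necessity.

Fix an equilibrium with outcome $\alpha$. For a node $h$, let $\pi_\theta(h)$ be the product of S's choice probabilities on the path to $h$ in state $\theta$. Define $z(h)=(g(h),c(h))$ by
$$g(h)=\frac{\sum_{\theta\in G}\mu_0(\theta)\delta(\theta)\pi_\theta(h)}{\sum_{\theta\in G}\mu_0(\theta)\delta(\theta)},\qquad c_\theta(h)=c^0_\theta\pi_\theta(h).$$
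Let $a_\theta(h)$ be S's continuation payoff in bad state $\theta$, or $0$ if the statements have ruled out $\theta$. The root has $z=(1,c^0)$ and $a=\alpha$. Writing $h'$ for the children of $h$, we have three facts.

- At a sender node, $z(h)=\sum_{h'}z(h')$. Moreover, $a(h')$ agrees with $a(h)$ on the support of $c(h')$, because S uses only optimal messages.
- At a lottery node, $z(h')=z(h)$, and the $a(h')$ average to $a(h)$.
- At a leaf, either $a$ vanishes on the support of $c$, or $\sum_\theta c_\theta\le g$. For if the first alternative fails, the leaf is on the path and R sometimes accepts there.

[Parts (a) and (c)] By (ii) and (iii), $\Delta$ vanishes at leaves, is always at most $\sum_\theta c_\theta$, and depends on $a$ only through its restriction to the support of $c$. By (i), its value at a sender node is at most the sum of its values at the children. Its value at a lottery node is at most their average. Iterating $L$ times gives
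$$\Delta((1,c^0),\alpha)\le\sum_{\theta\in B}c^0_\theta\Pr(\text{no leaf is reached within }L\text{ steps}\mid\theta).$$
The right side tends to zero, so $\Delta((1,c^0),\alpha)=0$. Part (a) follows from (iv) and Lemma 3. By (ii), every rational $a\in[0,1]^B$ with $a\le\alpha$ also has $\Delta((1,c^0),a)=0$, and so belongs to $\mathcal P$. This proves (c).

[Part (b)] Let $Z_0$ be the set of pairs $(z,a)$ that satisfy the condition for leaves above. Let $Z_{L+1}$ consist of the pairs obtained from finitely many members of $Z_L$, either by summing $z$ at a common $a$ or by averaging $a$ at a common $z$. By induction, $\Delta$ vanishes on $Z_L$, and membership in $Z_L$ does not depend on the coordinates of $a$ outside the support of $c$. The three facts then show that $((1,c^0),\alpha)\in Z_L$ if the conversation has length at most $L$.

Each $Z_L$ is a finite union of products $C_i\times A_i$ of a convex cone and a polytope with rational vertices. This is clear for $Z_0$. Applied to a subfamily of such products, the two operations produce
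$$\Big(\sum_iC_i\Big)\times\bigcap_iA_i\qquad\text{and}\qquad\Big(\bigcap_iC_i\Big)\times\operatorname{conv}\bigcup_iA_i,$$
which have the same form. Choose a product that contains $((1,c^0),\alpha)$. Each vertex $a$ of its polytope is rational and has $\Delta((1,c^0),a)=0$, so it lies in $\mathcal P$. The outcome $\alpha$ is a mixture of these vertices. ∎

The sets $Z_L$ do not depend on the prior or on R's payoffs, so the last step also proves the following.

**Corollary 1.** *For each $L$ there is a finite set $\mathcal F_L$, depending only on $L$ and $B$, such that every equilibrium outcome of a conversation of length at most $L$ is a mixture of points of $\mathcal F_L\cap\mathcal P$.*

### 3.3. Outcomes with Enough Randomization

The next result gives a sufficient condition that involves no matrices.

**Proposition 1.** *Let $\alpha$ be IC and obedient, and suppose that $M=\{\theta:0<\alpha_\theta<1\}$ is nonempty. Then $\alpha$ is a conversation outcome if*
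$$\sum_{\theta\in M}c^0_\theta\,\alpha_\theta(1-\alpha_\theta)>2\max_{\theta\in M}c^0_\theta.$$
*If $\alpha$ is constant on $M$, the factor $2$ can be replaced by $1$.*

**Proof.** In this proof, vectors, sums, and dot products are over $M$. Outside $M$, all pairs are completed by $(c^0,\alpha)$. Call $(c,a)\in(0,\infty)^M\times(0,1)^M$ *safe* if there are no $x\in[0,1]$ and $y,y'\in[0,1]^M$ with
$$a=xy+(1-x)y',\qquad\sum_\theta y_\theta(1-y'_\theta)\le1,\qquad c\cdot(y-y')\ge0.\tag{4}$$
By compactness, the safe pairs form an open set. Let $\kappa=c^0\cdot\alpha>0$.

*Step 1: $(c^0,\alpha)$ is safe.* Suppose that (4) holds. In each coordinate $\alpha$ lies between $y$ and $y'$, so
$$\alpha(1-\alpha)\le y(1-y')+y'(1-y)=2y(1-y')-(y-y').$$
If $\alpha$ equals a constant $t$ on $M$, we use instead the identity
$$t(1-t)=y(1-y')-\big[tx+(1-t)(1-x)\big](y-y')-x(1-x)(y-y')^2.$$
In either case, multiplying by $c^0_\theta$ and summing contradicts the hypothesis.

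*Step 2: a safe pair with $c\cdot a=\kappa$ and rational $a$ is the root of a finite plan.* Let $r=da$ be integral. By Lemma 2, it suffices to find a feasible configuration with these dimensions. Suppose that every configuration violates (1) at some $U$. The completed pair is obedient, so $U\ne0,E$. There are finitely many possible values of $e=\dim U$ and $s_\theta=\dim(E_\theta\cap U)$. One of them must therefore occur on a set of configurations of full dimension.

For fixed $U$, the condition $\dim(E_\theta\cap U)=s_\theta$ has codimension $s_\theta(d-e-r_\theta+s_\theta)$. Since $U$ ranges over a variety of dimension $e(d-e)$,
$$\sum_\theta s_\theta(d-e-r_\theta+s_\theta)\le e(d-e).$$
Set $x=e/d$, $y=s/e$, and $y'=(r-s)/(d-e)$. The first two conditions in (4) hold. The states outside $M$ contribute at most $(1-\kappa)e$ to (1), so the violation gives $c\cdot y>\kappa=c\cdot a$. This implies the third condition, contradicting safety.

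*Step 3: every safe pair with $c\cdot a=\kappa$ is the root of a plan.* We have $|M|\ge2$, since otherwise $y=y'=a$ solves (4). Choose $u\ne0$ with $u\cdot a=0$. Then $u$ and $c$ are linearly independent, so the map $a'\mapsto(\kappa-c\cdot a',\,u\cdot a')$ is open, and it vanishes at $a$. Hence there are rational points $a^+,a^-$, arbitrarily close to $a$, for which the ratios
$$\varepsilon^\pm=\frac{\kappa-c\cdot a^\pm}{u\cdot a^\pm}$$
are arbitrarily small and satisfy $\varepsilon^-<0<\varepsilon^+$. The vectors $c^\pm=c+\varepsilon^\pm u$ satisfy $c^\pm\cdot a=c^\pm\cdot a^\pm=\kappa$.

Use a talk node to split $c$ into $c^+$ and $c^-$. At $c^\pm$, use a fair lottery to split $a$ into $a^\pm$ and $2a-a^\pm$. For small enough perturbations, all four resulting pairs are safe. Attach the finite plan of Step 2 at $(c^\pm,a^\pm)$, and repeat the construction at the other two pairs. Each repetition enters a finite plan with probability $1/2$, whatever is said. So the tree is a plan, and Lemma 1 applies. ∎

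The factor $2$ cannot be lowered. Take $2k$ bad states, with $\alpha_\theta=k/(k+1)$ in $k$ of them and $\alpha_\theta=1/(k+2)$ in the rest. Give each the cost $1/\sum_{\theta\in B}\alpha_\theta>1/k$. In any representation by projections, the first $k$ ranges have total codimension below $d$. They therefore share a nonzero vector, which violates matrix obedience. Yet $\sum_\theta\alpha_\theta(1-\alpha_\theta)\to2$. Theorem 3 will show that the factor $1$ cannot be lowered either.

## 4. Value of Commitment

Assume from now on that R strictly prefers to reject at the prior. A *commitment outcome* maximizes $\sum_\theta\mu_0(\theta)\alpha_\theta$ among obedient outcomes, and the maximum is the *commitment payoff*.

This is a fractional knapsack problem, whose solution is familiar (see Alonso and Câmara, 2016). There are a cutoff $\delta^*<0$ and a number $t\in(0,1]$ with the following property. Let $M^*=\{\delta=\delta^*\}$ be the set of *marginal states*, and let $p$ be the prior conditional on $M^*$. The commitment outcomes are those that equal $1$ above the cutoff, equal $0$ below it, and satisfy $\sum_{\theta\in M^*}p_\theta\alpha_\theta=t$. Obedience binds in all of them.

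**Theorem 2.**

*(a) The commitment payoff is attained in an equilibrium of a bounded conversation if and only if $\sum_{\theta\in M^*}p_\theta P_\theta=tI$ for some projections $P_\theta$ of a common finite size.*

*(b) If $\max_{\theta\in M^*}p_\theta<t(1-t)$, it is attained in an equilibrium of some, possibly unbounded, conversation.*

**Proof.** [Part (a)] Given such projections, set $P_\theta=I$ above the cutoff and $P_\theta=0$ below it. Costs are proportional to $p$ on $M^*$, so $\sum_{\theta\in B}c^0_\theta P_\theta=I$. The represented outcome is a commitment outcome, and Theorem 1 implements it.

Conversely, taking traces shows that every outcome in $\mathcal P$ is obedient. By Theorem 1(b), if a bounded conversation attains the commitment payoff, then some outcome in $\mathcal P$ is a commitment outcome. Its projections equal $I$ above the cutoff and $0$ below it. The matrix $I-\sum_{\theta\in B}c^0_\theta P_\theta$ is positive semidefinite with trace zero, so it vanishes. This is the required equation.

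[Part (b)] Apply Proposition 1 to the commitment outcome that equals $t$ on $M^*$. ∎

If there is only one marginal state and $t<1$, the equation in part (a) has no solution. Conversation can still remove most of the loss, by spreading the randomization over nearby states.

**Proposition 2.** *Suppose that the prior is uniform on $N$ states, $\delta$ is injective, and $t<1$. Order the states by $\delta$. Suppose that the marginal state has two neighbors on each side, all satisfying $|\delta(\theta)/\delta^*-1|\le\eta\le1/20$. Then the best one-shot equilibrium falls short of the commitment payoff by $t/N$, while some conversation outcome falls short by at most $4\eta/N$.*

**Proof.** One-shot payoffs are multiples of $1/N$, and rejecting the marginal state loses $t/N$. This proves the first claim.

On the five states, ordered by decreasing $\delta$, the commitment outcome is $\psi=(1,1,t,0,0)$. The weights $w_i=\delta(\theta_i)/\delta^*$ satisfy $0.95\le w_1,w_2\le w_3=1\le w_4,w_5\le1.05$. Replace $\psi$ on these states by the constant $s=\sum_iw_i\psi_i/\sum_iw_i$, which preserves obedience. Then $0.38\le s\le0.6$, so $s(1-s)\sum_iw_i>0.23\cdot4.9>\max_iw_i$. Proposition 1 implements the new outcome. The loss is
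$$\frac1N\sum_i(\psi_i-s)=\frac1N\sum_i(\psi_i-s)(1-w_i)\le\frac{4\eta}{N}.\qquad∎$$

TZ's Proposition 4 bounds the one-shot loss by the largest prior probability, here $1/N$. On grids with $\eta=O(1/N)$, conversation reduces the loss to $O(1/N^2)$.

## 5. A Model with Finitely Many Labels

We now replace TZ's continuum of labels by a finite set, in the prosecutor–judge problem. There is one guilty state, with $\delta=1$, and there are $n$ equally likely innocent states, with $\delta=-1$. Let $t\in(0,1)$ be the prior odds of guilt, so that each innocent state costs $1/(nt)$.

If an innocent defendant is convicted with probability $s$, the prosecutor's payoff is $(t+s)/(1+t)$. Commitment gives $s=t$, and the best one-shot equilibrium gives $s=\lfloor nt\rfloor/n$.

Define $T_1=\{0,1\}$, $T_2=\{0,\frac12,1\}$, and $T_3=\{0,\frac13,\frac12,\frac23,1\}$. For $n\ge4$, let
$$T_n=\{t_k,\,1-t_k:k\ge0\}\cup\Big\{s:s(1-s)\ge\frac1n\Big\},\qquad t_0=0,\quad t_{k+1}=\frac1{n(1-t_k)}.$$
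The rational numbers $t_k$ increase to the smaller root of $s(1-s)=1/n$, so $T_n$ is closed. Kruglyak, Rabanovich, and Samoilenko (2002, 2003) prove that *$nsI$ is a sum of $n$ projections on some nonzero finite-dimensional space if and only if $s$ is a rational point of $T_n$.*

**Theorem 3.** *In this model:*

*(a) The supremum of $s$ over all equilibria of all conversations is $\max\{s'\in T_n:s'\le t\}$.*

*(b) A bounded conversation attains the commitment payoff if and only if $t$ is a rational point of $T_n$. Some conversation attains it whenever $t(1-t)>1/n$.*

*(c) For each $n$ and $L$, conversations of length at most $L$ attain the commitment payoff for only finitely many $t$.*

**Proof.** [Part (a)] If $s\le t$ is a rational point of $T_n$, projections summing to $nsI$ are obedient, so Theorem 1 implements $s$. Every irrational point of $T_n$ is a limit from below of rational points of $T_n$. This gives the lower bound.

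For the upper bound, by Theorem 1(c) it suffices to consider $d\times d$ projections with $\sum_{\theta\in B}P_\theta\preceq ntI$ and total rank $nsd$. For an integer $k\ge2$, choose projections $P'_\theta$ of the same ranks whose sum $A$ minimizes $\operatorname{tr}A^k$. Conjugating one $P'_\theta$ by $e^{\varepsilon Y}$, with $Y$ skew-Hermitian, gives the first-order condition
$$\operatorname{tr}\big(Y(P'_\theta A^{k-1}-A^{k-1}P'_\theta)\big)=0.$$
The commutator is itself skew-Hermitian, so it vanishes. Since $A\succeq0$, every $P'_\theta$ commutes with $A$.

Restricting the projections to the top eigenspace of $A$ shows that its largest eigenvalue is $ns_k$ for some $s_k\in T_n$. We have $\operatorname{tr}A=nsd$ and $\operatorname{tr}A^k\le d(nt)^k$, so
$$s\le s_k\le d^{1/k}t.$$
A limit point of $(s_k)$ lies in $T_n\cap[s,t]$, as required.

[Part (b)] Apply Theorem 2 with $p_\theta=1/n$.

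[Part (c)] Every point of $\mathcal P$ has $s\le t$. By Corollary 1, attaining $s=t$ requires $t$ to be the average of the coordinates of a point of the finite set $\mathcal F_L$. ∎

For $n\ge4$, the set $T_n$ has infinitely many rational points. By parts (b) and (c), no fixed length then suffices at all priors where a bounded conversation attains the commitment payoff.

**Example 2.** In Kamenica and Gentzkow (2011), the prior probability of guilt is $0.3$. Thus $t=3/7$ and the commitment payoff is $0.6$. One-shot disclosure attains it only when $n$ is a multiple of $7$.

The best payoff from conversation is $0.3$ for $n\le2$ and $8/15$ for $n=3$. For $n=4$, we have $t_k=k/(2k+2)$, so $3/7=t_6$. For $n\ge5$, we have $t(1-t)=12/49>1/n$. A bounded conversation therefore attains $0.6$ exactly when $n\ge4$.

## 6. Conclusion

With finitely many states and a binary decision, conversation turns the deterministic outcomes of one-shot disclosure into projections. This describes the outcomes of bounded conversations exactly and those of all conversations up to closure. It also shows that a few verifiable labels can replace a continuum over an interval of priors.

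We leave two questions open. First, we do not determine every limit point that an unbounded conversation attains. In Section 5, exact attainment of the commitment payoff is left undecided only at the two roots of $t(1-t)=1/n$, for $n\ge5$. Second, our arguments use the fact that a binary decision has a single relevant obedience constraint, and they do not cover three or more actions.
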